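\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A Short Proof of the Multidimensional Vandermonde Decomposition with Prior Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the Vandermonde decomposition of multi-level Toeplitz matrices whose multidimensional (MD) frequencies are confined to known intervals. Li, Zhang, Ding and Wang showed that, when the rank is smaller than the size of every level, such a decomposition exists exactly when certain linear matrix inequalities hold. Their proof starts from the unconstrained MD decomposition theorem, which contains most of the difficulty. We prove the whole result in four short steps of linear algebra. The coordinate shifts act unitarily on a factor of the matrix, the Cayley--Hamilton theorem forces them to commute, and their joint eigenvalues give the frequencies. No earlier decomposition theorem is used, not even in one dimension. Uniqueness, the multi-band version and the semidefinite formulation of the atomic norm follow. Two exact examples illustrate the construction and the role of the rank condition.
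\end{abstract}

\section{Introduction}

Multidimensional (MD) frequencies describe delays, Doppler shifts and angles in radar and communication systems. Atomic norm methods estimate them without a grid by solving a semidefinite program (SDP) over Toeplitz matrices~\cite{tang,chi}, and the Vandermonde decomposition is what links such a matrix to the frequencies. Often each frequency is known to lie in an interval. In one dimension, this information was built into the atomic norm by Mishra \emph{et al.}~\cite{mishra} and into a frequency-selective (FS) Vandermonde decomposition by Yang and Xie~\cite{yangxie}. Li, Zhang, Ding and Wang~\cite[Theorem~2]{li} then obtained the MD-FS decomposition of low-rank multi-level (ML) block Toeplitz matrices; see also~\cite{lilong}.

However, the argument in~\cite{li} only locates the frequencies. For their existence it relies on the theorem of Yang, Xie and Stoica~\cite[Theorem~1]{yxs}. That theorem is proved by induction on the dimension, starting from the Carath\'eodory--Fej\'er theorem. The inductive step uses a decomposition of block Toeplitz matrices, a diagonality lemma obtained from Kronecker's theorem on Hankel matrices and a second induction, and a separate treatment of frequencies that share a coordinate. Andersson and Carlsson~\cite{andersson} gave another proof based on tensor algebra. Unconstrained decompositions under other rank conditions are studied in~\cite{sanchez,qian}.

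In this paper, the MD-FS decomposition is proved directly, with all coordinates treated at once. The tools are the Cayley--Hamilton theorem and the fact that commuting unitary matrices have a common orthonormal eigenbasis. There is no induction on the dimension, no tensor algebra and no case analysis. Even the linear independence of the Vandermonde vectors comes out of the proof instead of being supplied to it.

Several ingredients are borrowed. Representing one Toeplitz shift by a unitary matrix is the argument of Gurvits and Barnum~\cite{gurvits}, also used in~\cite{yxs,yangxie}. Joint eigenvalues of shifts underlie MD ESPRIT~\cite{haardt}. Closest to our method, Josz and Molzahn~\cite{joszmolzahn,josz} diagonalize commuting shifts of moment matrices truncated by total degree, including Toeplitz ones, assuming a flatness condition of Curto--Fialkow type~\cite{curto}. Our use of the Cayley--Hamilton theorem is modeled on the observability rank test for linear systems~\cite{kailath}. The contribution here is the observation that it can be applied \emph{before} the shifts are known to commute, and that it then yields commutativity under exactly the rank condition of~\cite{li}. The final sign test for the intervals is that of~\cite{yangxie,li}, and the passage to the SDP follows~\cite{tang,li}.

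Section II fixes the notation. Section III proves the decomposition and derives the SDP formulation. Section IV works out two examples, and Section V gives the conclusions.

\section{Problem Formulation}

Let $d\geq1$, $N_1,\dots,N_d\geq2$ and $N_D\triangleq\prod_iN_i$.\footnote{If some $N_i=1$, the rank condition below admits only the zero matrix.} We use the index set of the samples and the smaller set obtained by dropping the last sample in each direction:
\begin{align}
\mathbb K&\triangleq\textstyle\prod_{i=1}^d\{0,\dots,N_i-1\},\\
\bar{\mathbb K}&\triangleq\textstyle\prod_{i=1}^d\{0,\dots,N_i-2\}.
\end{align}
The coordinate vectors of $\mathbb Z^d$ are $\bm e_1,\dots,\bm e_d$, and $\im=\sqrt{-1}$. A $d$-level block Toeplitz matrix $\bm T=\bm T(\mathcal B)\in\mathbb C^{N_D\times N_D}$ has the entries
\begin{align}
\bm T(\bm m,\bm n)=\mathcal B(\bm m-\bm n),\quad \bm m,\bm n\in\mathbb K,
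\end{align}
where $\mathcal B$ is a complex array indexed by $\mathbb K-\mathbb K$.

Put $\mathbb U\triangleq[0,1)$. The MD sinusoid with frequency $\bm f\in\mathbb U^d$ is the column vector $\bm a(\bm f)\triangleq[e^{\im2\pi\bm k^T\bm f}]_{\bm k\in\mathbb K}$. A Vandermonde decomposition of $\bm T$ with $r$ terms is an identity
\begin{align}
\label{eq:VD}
\bm T=\sum_{\ell=1}^r\sigma_\ell\,\bm a(\bm f_{:,\ell})\bm a^H(\bm f_{:,\ell})=\bm A\bm\Sigma\bm A^H
\end{align}
with weights $\sigma_\ell>0$ and distinct frequencies $\bm f_{:,\ell}=[f_{1,\ell},\dots,f_{d,\ell}]^T\in\mathbb U^d$. Here $\bm A$ has the columns $\bm a(\bm f_{:,\ell})$ and $\bm\Sigma=\diag(\sigma_1,\dots,\sigma_r)$. The rows of $\bm A$ indexed by $\bar{\mathbb K}$ form the matrix $\bar{\bm A}$.

The prior knowledge is a box $\mathbb F=\mathbb F_1\times\dots\times\mathbb F_d$. Each side is specified by two distinct points $f_{L,i},f_{H,i}\in\mathbb U$:
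\begin{align}
\mathbb F_i\triangleq
\begin{cases}
[f_{L,i},f_{H,i}],& f_{L,i}<f_{H,i},\\
\mathbb U\setminus(f_{H,i},f_{L,i}),& f_{L,i}>f_{H,i}.
\end{cases}
\end{align}
We call \eqref{eq:VD} an MD-FS Vandermonde decomposition if every $\bm f_{:,\ell}$ lies in $\mathbb F$. The problem is to decide from $\mathcal B$ whether one exists.

\section{Proposed Proof Based on Commuting Shifts}

We first express the intervals by trigonometric polynomials. We then prove the decomposition theorem and apply it to the MD-FS atomic norm.

\subsection{Setup of the Interval Constraints}

As in~\cite{yangxie,li}, let $\epsilon_i\triangleq{\rm sign}(f_{H,i}-f_{L,i})$ and
\begin{align}
r_{0,i}&\triangleq-2\epsilon_i\cos[\pi(f_{H,i}-f_{L,i})],\\
r_{\pm1,i}&\triangleq\epsilon_i\,e^{\pm\im\pi(f_{L,i}+f_{H,i})}.
\end{align}
These coefficients define a real trigonometric polynomial and a matrix indexed by $\bm m,\bm n\in\bar{\mathbb K}$:
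\begin{align}
g_i(f)&\triangleq\sum_{s=-1}^1r_{s,i}\,e^{-\im2\pi sf},\\
\label{eq:Tg}
\bm T_{g_i}(\bm m,\bm n)&\triangleq\sum_{s=-1}^1r_{s,i}\,\mathcal B(\bm m-\bm n-s\bm e_i).
\end{align}
The following property is known~\cite{yangxie}, and we include its proof.

\begin{lemma}\label{lem:sign}
For $f\in\mathbb U$, we have $g_i(f)\geq0$ if and only if $f\in\mathbb F_i$.
\end{lemma}

\begin{IEEEproof}
The formula for a difference of cosines gives
\begin{align*}
g_i(f)=4\epsilon_i\sin[\pi(f-f_{L,i})]\sin[\pi(f_{H,i}-f)].
\end{align*}
For $|u|<1$, $\sin\pi u$ has the sign of $u$. Hence $g_i(f)$ has the sign of $\epsilon_i(f-f_{L,i})(f_{H,i}-f)$, which is nonnegative exactly on $\mathbb F_i$.
\end{IEEEproof}

If $\bm T$ is a sum of the form \eqref{eq:VD}, with any number of terms, then $\mathcal B(\bm p)=\sum_\ell\sigma_\ell e^{\im2\pi\bm p^T\bm f_{:,\ell}}$. Substitution in \eqref{eq:Tg} gives
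\begin{align}
\label{eq:loc}
\bm T_{g_i}=\bar{\bm A}\diag\big(\sigma_1g_i(f_{i,1}),\dots,\sigma_rg_i(f_{i,r})\big)\bar{\bm A}^H.
\end{align}

\subsection{MD-FS Vandermonde Decomposition}

The main result is \cite[Theorem~2]{li}, stated here together with uniqueness.

\begin{theorem}\label{thm:main}
Let $\bm T$ be a $d$-level block Toeplitz matrix with $r=\rank(\bm T)<\min_iN_i$. Then $\bm T$ has a decomposition \eqref{eq:VD} with all $\bm f_{:,\ell}\in\mathbb F$ if and only if
\begin{align}
\label{eq:LMI}
\bm T\succeq\bm0\quad\text{and}\quad\bm T_{g_i}\succeq\bm0,\quad i=1,\dots,d.
\end{align}
In that case $\bm A$ has full column rank, and the decomposition is unique up to the order of its terms.
\end{theorem}

\begin{IEEEproof}
We begin with sufficiency. The case $r=0$ is trivial, so let $r\geq1$. Factor $\bm T=\bm V\bm V^H$, where $\bm V\in\mathbb C^{N_D\times r}$ has rank $r$ and rows $\bm v_{\bm k}$, $\bm k\in\mathbb K$. Let $\bar{\bm V}$ consist of the rows with $\bm k\in\bar{\mathbb K}$.

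\emph{Step 1: The shifts are unitary.} The inner product $\bm v_{\bm m}\bm v_{\bm n}^H=\mathcal B(\bm m-\bm n)$ is unchanged when both indices are shifted by $\bm e_i$. Thus $\sum\alpha_{\bm k}\bm v_{\bm k}\mapsto\sum\alpha_{\bm k}\bm v_{\bm k+\bm e_i}$, with sums over $\bm k\in\mathbb K$ such that $\bm k+\bm e_i\in\mathbb K$, is a well-defined isometry between subspaces of $\mathbb C^{1\times r}$. Extend it to an $r\times r$ unitary matrix $\bm U_i$, so that
\begin{align}
\label{eq:shift}
\bm v_{\bm k+\bm e_i}=\bm v_{\bm k}\bm U_i\quad\text{whenever }\bm k,\bm k+\bm e_i\in\mathbb K.
\end{align}
Moving from $\bm 0$ to $\bm k$ in the directions $1,\dots,d$, in this order, gives
\begin{align}
\label{eq:word}
\bm v_{\bm k}=\bm v_{\bm0}\bm U_1^{k_1}\cdots\bm U_d^{k_d},\quad\bm k\in\mathbb K.
\end{align}

\emph{Step 2: $\bar{\bm V}$ has rank $r$.} By the Cayley--Hamilton theorem, $\bm U_i^{k_i}$ is a linear combination of $\bm I,\bm U_i,\dots,\bm U_i^{r-1}$. Insert these combinations in \eqref{eq:word} and expand, keeping the order of the factors. Each term is a multiple of $\bm v_{\bm0}\bm U_1^{n_1}\cdots\bm U_d^{n_d}$ with $0\leq n_i\leq r-1\leq N_i-2$, which by \eqref{eq:word} is the row $\bm v_{\bm n}$ of $\bar{\bm V}$. So $\bar{\bm V}$ and $\bm V$ have the same row space.

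\emph{Step 3: The shifts commute.} If $i\neq j$ and $\bm k\in\bar{\mathbb K}$, then $\bm k+\bm e_i$, $\bm k+\bm e_j$ and $\bm k+\bm e_i+\bm e_j$ lie in $\mathbb K$. By \eqref{eq:shift},
\begin{align}
\bm v_{\bm k}\bm U_i\bm U_j=\bm v_{\bm k+\bm e_i+\bm e_j}=\bm v_{\bm k}\bm U_j\bm U_i.
\end{align}
These rows $\bm v_{\bm k}$ span $\mathbb C^{1\times r}$ by Step 2, so $\bm U_i\bm U_j=\bm U_j\bm U_i$.

\emph{Step 4: Their eigenvalues give the frequencies.} Choose a unitary $\bm W$ that diagonalizes all the $\bm U_i$, and write
\begin{align*}
\bm W^H\bm U_i\bm W=\bm D_i=\diag(e^{\im2\pi f_{i,1}},\dots,e^{\im2\pi f_{i,r}})
\end{align*}
with $f_{i,\ell}\in\mathbb U$. With $\bm b\triangleq\bm v_{\bm0}\bm W$, equation \eqref{eq:word} reads
\begin{align}
\bm V\bm W=\bm A\diag(\bm b).
\end{align}
Hence $\bm T=\bm A\bm\Sigma\bm A^H$ with $\sigma_\ell=|b_\ell|^2$. Since $\bar{\bm A}\diag(\bm b)=\bar{\bm V}\bm W$ has rank $r$, every $\sigma_\ell$ is positive and $\bar{\bm A}$ has full column rank. So does $\bm A$, and the frequencies are therefore distinct. Multiplying \eqref{eq:loc} on the left by a left inverse of $\bar{\bm A}$, and on the right by its adjoint, turns $\bm T_{g_i}\succeq\bm0$ into $\sigma_\ell g_i(f_{i,\ell})\geq0$ for all $\ell$. Lemma~\ref{lem:sign} gives $\bm f_{:,\ell}\in\mathbb F$.

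Necessity is immediate from \eqref{eq:VD}, \eqref{eq:loc} and Lemma~\ref{lem:sign}.

For uniqueness, let $\bm a(\bm f)$ occur in any Vandermonde decomposition of $\bm T$. As the weights are positive, it lies in the range of $\bm T$, so $\bm a(\bm f)=\bm A\bm w$ with $\bm w\neq\bm0$. Comparing the rows in $\bar{\mathbb K}+\bm e_i$ with those in $\bar{\mathbb K}$ gives $\bar{\bm A}\bm D_i\bm w=e^{\im2\pi f_i}\bar{\bm A}\bm w$, and hence $\bm D_i\bm w=e^{\im2\pi f_i}\bm w$ for every $i$. Thus $\bm f=\bm f_{:,\ell}$ for any $\ell$ with $w_\ell\neq0$. The weights are then determined because $\bm A$ has a left inverse.
\end{IEEEproof}

In the sufficiency argument, the matrices $\bm T_{g_i}$ enter only in the last two sentences of Step 4. Without those sentences, we obtain a proof of the unconstrained theorem of~\cite{yxs}.

Likewise, the bound $r<\min_iN_i$ enters only in Step 2. Let $\bar{\bm T}$ be the principal submatrix of $\bm T$ on $\bar{\mathbb K}$. Since $\bar{\bm T}=\bar{\bm V}\bar{\bm V}^H$ in the proof, the theorem also holds when the bound is replaced by the flatness condition $\rank(\bar{\bm T})=\rank(\bm T)$.

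The multi-band version \cite[Corollary~1]{li} is a direct consequence.\footnote{In~\cite{li} the union of bands is written coordinate by coordinate. It must be read with the same band index for all coordinates of a frequency, as in the proof given in~\cite{lilong}.}

\begin{corollary}
Let $\mathbb F^{(1)},\dots,\mathbb F^{(J)}$ be boxes as in Section II, and let $r=\rank(\bm T(\mathcal B))<\min_iN_i$. Then $\bm T(\mathcal B)$ has a decomposition \eqref{eq:VD} with all $\bm f_{:,\ell}\in\bigcup_j\mathbb F^{(j)}$ if and only if $\mathcal B=\sum_j\mathcal B_j$, where $\sum_j\rank(\bm T(\mathcal B_j))=r$ and each $\mathcal B_j$ satisfies \eqref{eq:LMI} for the box $\mathbb F^{(j)}$.
\end{corollary}

\begin{IEEEproof}
Given the $\mathcal B_j$, apply Theorem~\ref{thm:main} to each and add the results. There are $r$ terms in total, and their frequencies are distinct because the sum has rank $r$. Conversely, assign each term of \eqref{eq:VD} to one box containing its frequency, and let $\bm T(\mathcal B_j)$ be the sum of the terms assigned to $\mathbb F^{(j)}$. The $r$ columns of $\bm A$ are independent because $\bm T(\mathcal B)$ has rank $r$, so the ranks add up to $r$. Condition \eqref{eq:LMI} follows from Theorem~\ref{thm:main}.
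\end{IEEEproof}

\subsection{SDP Formulation of the Atomic Norm}

For completeness we also derive \cite[Theorem~3]{li}, by the argument of~\cite{tang,li}.

\begin{definition}
The MD-FS atomic norm $\|\bm x\|_{\mathcal A(\mathbb F)}$ of $\bm x\in\mathbb C^{N_D}$ is the infimum of $\sum_\ell|c_\ell|$ over all finite expansions
\begin{align}
\label{eq:exp}
\bm x=\sum_\ell c_\ell\,\bm a(\bm f_{:,\ell}),\quad c_\ell\in\mathbb C,\quad\bm f_{:,\ell}\in\mathbb F.
\end{align}
\end{definition}

\begin{theorem}
Let ${\rm SDP}(\bm x)$ be the optimal value of
\begin{align}
\label{eq:SDP}
\min_{\mathcal B,t}~&\frac1{2N_D}\Tr(\bm T(\mathcal B))+\frac t2,\\
\text{s.t.}~&\begin{bmatrix}\bm T(\mathcal B)&\bm x\\ \bm x^H&t\end{bmatrix}\succeq\bm0,\quad\bm T_{g_i}\succeq\bm0,~i=1,\dots,d.\nonumber
\end{align}
Then ${\rm SDP}(\bm x)\leq\|\bm x\|_{\mathcal A(\mathbb F)}$. Equality holds if some minimizer satisfies $\rank(\bm T(\mathcal B))<\min_iN_i$.
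\end{theorem}

\begin{IEEEproof}
Given \eqref{eq:exp}, write $c_\ell=|c_\ell|u_\ell$ with $|u_\ell|=1$. The positive semidefinite matrix
\begin{align*}
\sum_\ell|c_\ell|\begin{bmatrix}\bm a(\bm f_{:,\ell})\\ u_\ell^*\end{bmatrix}\begin{bmatrix}\bm a(\bm f_{:,\ell})\\ u_\ell^*\end{bmatrix}^H
\end{align*}
has the block form required in \eqref{eq:SDP}. By \eqref{eq:loc} and Lemma~\ref{lem:sign} it gives a feasible point, whose objective value is $\sum_\ell|c_\ell|$. Taking the infimum proves the inequality.

Now let $(\mathcal B,t)$ be a minimizer satisfying the rank bound. The block constraint implies that $\bm T\succeq\bm0$ and that $\bm x$ lies in the range of $\bm T$. By Theorem~\ref{thm:main}, $\bm T=\bm A\bm\Sigma\bm A^H$ with frequencies in $\mathbb F$, so $\bm x=\bm A\bm c$ for some $\bm c$. Define the phases $u_\ell$ as above. Since $\bm A$ has full column rank, there is a $\bm z$ with $\bm A^H\bm z=\bm u$. Evaluating the quadratic form of the block matrix at $[\bm z^T,-1]^T$ gives
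\begin{align*}
\sum_\ell\sigma_\ell-2\sum_\ell|c_\ell|+t\geq0.
\end{align*}
As $\Tr(\bm T)=N_D\sum_\ell\sigma_\ell$, we get ${\rm SDP}(\bm x)\geq\sum_\ell|c_\ell|\geq\|\bm x\|_{\mathcal A(\mathbb F)}$.
\end{IEEEproof}

\section{Numerical Examples}

Both examples have $d=2$ and are computed exactly. The proofs above do not depend on them.

The first has two frequencies with a common coordinate, the case that needs separate treatment in~\cite{yxs}. Let $N_1=N_2=3$ and $\mathcal B(p_1,p_2)=(-1)^{p_1}\cos(\pi p_2/2)$. Then $r=2$, and we may take
\begin{gather*}
\bm v_{\bm k}=(-1)^{k_1}[\cos(\pi k_2/2),~\sin(\pi k_2/2)],\quad\bm U_1=-\bm I,\\
\bm U_2=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad
\bm W=\frac1{\sqrt2}\begin{bmatrix}1&1\\ \im&-\im\end{bmatrix}.
\end{gather*}
Step 4 returns the frequencies $(\frac12,\frac14)$ and $(\frac12,\frac34)$, each with weight $\frac12$. For $\mathbb F_2=[\frac12-h,\frac12+h]$ with $0<h<\frac12$, definition \eqref{eq:Tg} gives $\bm T_{g_2}=-2\cos(2\pi h)\bar{\bm T}$. This is positive semidefinite exactly when $h\geq\frac14$, that is, when $\mathbb F_2$ contains $\frac14$ and $\frac34$.

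The second example shows that the rank condition cannot be relaxed to $r\leq\min_iN_i$. Let $N_1=N_2=2$ and $\mathbb F_1=\mathbb F_2=[\frac14,\frac34]$. Let $\bm T$ be the rank-two matrix \eqref{eq:VD} with unit weights at $(0,\frac12)$ and $(\frac12,0)$. Since $r_{0,i}=0$ and $\mathcal B(\pm\bm e_i)=0$, both $\bm T_{g_i}$ vanish and \eqref{eq:LMI} holds. On the other hand, $\mathcal B(1,\pm1)=-\mathcal B(0,0)$, so every frequency in every Vandermonde decomposition of $\bm T$ satisfies $f_1+f_2\equiv f_1-f_2\equiv\frac12\pmod 1$. The only solutions are the two given points, and neither lies in $\mathbb F$. Here Step 2 fails, because $\bar{\bm V}$ has only one row.

\section{Conclusions}

We have given a self-contained proof of the MD-FS Vandermonde decomposition theorem of Li, Zhang, Ding and Wang under its original hypotheses. By the Cayley--Hamilton theorem, dropping the last sample in each direction does not lower the rank. This one fact makes the unitary shifts commute, lets the interval constraints be tested on each frequency, and gives uniqueness. The unconstrained MD decomposition is proved along the way, and the multi-band decomposition and the SDP formulation follow from the main theorem.

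\begin{thebibliography}{99}

\bibitem{tang}
G.~Tang, B.~N. Bhaskar, P.~Shah, and B.~Recht, ``Compressed sensing off the grid,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, pp.~7465--7490, 2013.

\bibitem{chi}
Y.~Chi and Y.~Chen, ``Compressive two-dimensional harmonic retrieval via atomic norm minimization,'' \emph{IEEE Trans. Signal Process.}, vol.~63, no.~4, pp.~1030--1042, 2015.

\bibitem{mishra}
K.~V. Mishra, M.~Cho, A.~Kruger, and W.~Xu, ``Spectral super-resolution with prior knowledge,'' \emph{IEEE Trans. Signal Process.}, vol.~63, no.~20, pp.~5342--5357, 2015.

\bibitem{yangxie}
Z.~Yang and L.~Xie, ``Frequency-selective Vandermonde decomposition of Toeplitz matrices with applications,'' \emph{Signal Process.}, vol.~142, pp.~157--167, 2018.

\bibitem{li}
Y.~Li, X.~Zhang, Z.~Ding, and X.~Wang, ``Compressive multidimensional harmonic retrieval with prior knowledge,'' arXiv:1904.11404, 2019.

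\bibitem{lilong}
Y.~Li, X.~Wang, and Z.~Ding, ``Multi-dimensional spectral super-resolution with prior knowledge via frequency-selective Vandermonde decomposition and ADMM,'' arXiv:1906.00278, 2019.

\bibitem{yxs}
Z.~Yang, L.~Xie, and P.~Stoica, ``Vandermonde decomposition of multilevel Toeplitz matrices with application to multidimensional super-resolution,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~6, pp.~3685--3701, 2016.

\bibitem{andersson}
F.~Andersson and M.~Carlsson, ``On the Kronecker and Carath\'eodory-Fejer theorems in several variables,'' arXiv:1506.05566, 2015.

\bibitem{sanchez}
M.~S\'anchez-Fern\'andez, V.~Jamali, J.~Llorca, and A.~Tulino, ``Gridless multidimensional angle of arrival estimation for arbitrary 3D antenna arrays,'' arXiv:2008.12323, 2020.

\bibitem{qian}
L.~Qian and T.~Zhang, ``Bound entanglement as a trigonometric moment problem,'' arXiv:2611.24473, 2026.

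\bibitem{gurvits}
L.~Gurvits and H.~Barnum, ``Largest separable balls around the maximally mixed bipartite quantum state,'' \emph{Phys. Rev. A}, vol.~66, 062311, 2002.

\bibitem{haardt}
M.~Haardt and J.~A. Nossek, ``Simultaneous Schur decomposition of several nonsymmetric matrices to achieve automatic pairing in multidimensional harmonic retrieval problems,'' \emph{IEEE Trans. Signal Process.}, vol.~46, no.~1, pp.~161--169, 1998.

\bibitem{joszmolzahn}
C.~Josz and D.~K. Molzahn, ``Lasserre hierarchy for large scale polynomial optimization in real and complex variables,'' arXiv:1709.04376, 2017.

\bibitem{josz}
C.~Josz, ``Algorithm for optimization and interpolation based on hyponormality,'' arXiv:1703.06604, 2017.

\bibitem{curto}
R.~E. Curto and L.~A. Fialkow, ``Truncated $K$-moment problems in several variables,'' arXiv:math/0507067, 2005.

\bibitem{kailath}
T.~Kailath, \emph{Linear Systems}. Englewood Cliffs, NJ: Prentice-Hall, 1980.

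\end{thebibliography}

\end{document}
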